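# Sharp bounds on the local acceleration of thresholded Landweber iterations by domain decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fornasier's sequential domain decomposition algorithm minimizes an $\ell_1$-penalized least squares functional by performing $L$ thresholded Landweber steps on each of $\mathcal N$ subdomains in turn. We ask how many ordinary thresholded Landweber iterations one such sweep can be worth on the same problem, and we answer this question near a nondegenerate minimizer. For two subdomains the supremum over all problems and splittings is an explicit number between $L$ and $\sqrt{L^2+2}$. Together with a lower bound, this accounts for the halving of the work observed in experiments and gives an a priori rule for choosing $L$. For three or more subdomains the acceleration is unbounded. Among problems with an $s$-sparse minimizer and a convergence factor per sweep of at least $1/2$, its supremum has the exact order $s^\alpha$, with an explicit exponent $\alpha=\alpha(\mathcal N,L)\in(0,1-2/\mathcal N)$. We also prove a version at finite accuracy. For positive definite linear systems with exact local solvers, the comparison of the block Gauss–Seidel and damped block Jacobi methods has the sharp exponent $1-2/\mathcal N$.

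## 1. Introduction: accelerating iterative thresholding by subspace corrections

Let $\mathcal H$ be a real Hilbert space, $\Lambda$ a countable set, and $T:\ell_2(\Lambda)\to\mathcal H$ a linear operator with $\|T\|<1$. A sparse approximate solution of $Tu=g$ can be obtained by minimizing

$$\mathcal J(u)=\|g-Tu\|_{\mathcal H}^2+\tau\|u\|_1,\qquad \tau>0. \tag{1}$$

The thresholded Landweber iteration [5] does so by applying repeatedly the map

$$\Phi_0(u)=\mathbb S_\tau\big(u+T^*(g-Tu)\big),\qquad (\mathbb S_\tau v)_\lambda=\operatorname{sign}(v_\lambda)\,(|v_\lambda|-\tau/2)_+ . \tag{2}$$

To speed it up, Fornasier [8] splits $\Lambda$ into disjoint subdomains $\Lambda_1,\dots,\Lambda_{\mathcal N}$, with coordinate projections $P_1,\dots,P_{\mathcal N}$, and iterates the *sweep*

$$\Phi=\Phi_{\mathcal N}^L\circ\cdots\circ\Phi_1^L,\qquad \Phi_i(u)=(I-P_i)u+P_i\Phi_0(u). \tag{3}$$

In the experiments of [8], with Gaussian matrices, $\mathcal N=2$ and $L=8$, this saves about half of the operations. Most of the work there is spent in the final phase of the iteration. An a priori estimate of the trade-off between acceleration and cost is left as an open problem.

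The experiments suggest a more basic question. *If we are free to choose the most favourable operator and splitting, how many iterations of (2) can one sweep (3) replace on the same problem?* In particular, is the halving a feature of random matrices, or is it all that the method can give?

We study the final phase under the usual nondegeneracy assumption (definition 1). Let $\rho_0$ and $\rho$ be the asymptotic convergence factors of (2) and (3), and call $\kappa=\log\rho/\log\rho_0$ the *acceleration*. The answer is expressed through the function

$$\psi_L(d)=\frac2d\,\frac{1-(1-d)^L}{1+(1-d)^L},\qquad 0<d\le1,\qquad \psi_L(0)=L. \tag{4}$$

1. For $\mathcal N=2$ the supremum of $\kappa$ is $\kappa_L:=\max_{[0,1/2]}\psi_L$, and $L<\kappa_L<\sqrt{L^2+2}$. If the diagonal blocks of $T^*T$ on the support of the minimizer have norm at most $\beta<1$, then $\kappa\ge\min\{L,\psi_L(\beta)\}$ (theorem 3.2).

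2. For $\mathcal N\ge3$ the supremum of $\kappa$ over problems with an $s$-sparse minimizer and $\rho\ge1/2$ has the exact order $s^\alpha$, where $\alpha$ is given by (10). For three subdomains,
$$\alpha=\frac2\pi\arctan\Big(\frac1{\sqrt3}\,\frac{3^L-2^L}{3^L+2^L}\Big).$$
If the error is only to be reduced by a factor $e^{-k}$, and at least $k$ sweeps are charged for this, the largest gain has the exact order $\min\{s,k\}^\alpha$ (theorem 4.6).

Comparisons of simultaneous and successive corrections on one matrix are classical under structural assumptions. Gauss–Seidel is twice as fast as Jacobi for consistently ordered matrices [22]. Sign conditions give the Stein–Rosenberg theory [20], and comparison theorems for methods with inner iterations [13].

Without such assumptions, the estimates known to us have a different aim. They bound how slow successive corrections can be [10, 19], or identify the energy contraction of a single sweep, as in the Xu–Zikatanov identity [21] and its recent extension to composite problems [16]. Acceleration for two blocks has been obtained by adding extrapolation [3], or by tuning the step sizes for blocks with orthonormal columns [17]. In (3) the step size is that of (2), and we impose no sign, ordering or orthogonality condition. To our knowledge neither the constant $\kappa_L$ nor the power law has been found before, even for linear systems. We make no claim about degenerate minimizers or about the iterations before the support is identified.

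Section 2 reduces the question to matrices. Section 3 treats two subdomains, and section 4 three or more. Section 5 draws the consequences for the cost and the choice of $L$. Section 6 considers exact local solvers.

## 2. Subspace corrections near a minimizer

**Definition 1.** *Problem (1) is* regular *if it has a minimizer $u^*\neq0$, with support $S$, such that $T$ is injective on the vectors supported in $S$ and $|[T^*(g-Tu^*)]_\lambda|<\tau/2$ for $\lambda\notin S$.*

The sequence $T^*(g-Tu^*)$ belongs to $\ell_2(\Lambda)$ and equals $\frac\tau2\operatorname{sign}u^*$ on $S$. Hence $S$ is finite, and the inequality outside $S$ holds with a uniform margin. All minimizers have the same residual, so $u^*$ is the only one.

Let $A$ be the restriction of $T^*T$ to $\mathbb R^S$, and $\sigma$ its least eigenvalue. Then $0<A<I$. We write
$$A=D+Q+Q^T,$$
with $D$ block diagonal and $Q$ strictly lower block triangular for the given splitting. We denote the spectral radius by $r(\cdot)$ and put $\|e\|_A^2=\langle Ae,e\rangle$. The following reduction is standard; compare [2, 12].

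**Lemma 2.1.** *For a regular problem, $\Phi_0$ and $\Phi$ map a neighbourhood of $u^*$ into $u^*+\mathbb R^S$. For small $e\in\mathbb R^S$ we have $\mathcal J(u^*+e)-\mathcal J(u^*)=\|e\|_A^2$ and*
$$\Phi_0(u^*+e)=u^*+(I-A)e,\qquad \Phi(u^*+e)=u^*+Ge,$$
*where $G=(I-P_{\mathcal N}A)^L\cdots(I-P_1A)^L$.*

**Proof.** At $u^*$ the argument of $\mathbb S_\tau$ exceeds the threshold on $S$ and stays uniformly below it elsewhere. Thus $\Phi_0(u^*+e)=u^*+P_S(I-T^*T)e$ for small $e\in\ell_2(\Lambda)$, where $P_S$ is the projection onto $\mathbb R^S$. This gives the assertions on $\Phi_0$ and $\Phi$. Near $u^*$, the restriction of $\mathcal J$ to $\mathbb R^S$ is a quadratic function with minimizer $u^*$ and Hessian $2A$. □

We shall often use the similar matrix

$$\hat G=A^{1/2}GA^{-1/2}=(I-F_{\mathcal N})^L\cdots(I-F_1)^L,\qquad F_i=A^{1/2}P_iA^{1/2}. \tag{5}$$

Here $0\le F_i<I$ and $\sum_iF_i=A$. A vector $x$ whose norm is preserved by this product is annihilated by every $F_i$, hence by $A$. Therefore $\|\hat G\|<1$. Moreover, $\hat G$ is invertible.

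Both algorithms converge to the unique minimizer [5, 8]. By lemma 2.1, the largest values of $\limsup_n\|u^{(n)}-u^*\|_2^{1/n}$ over all starting points are $\rho_0=1-\sigma$ for (2) and $\rho=r(G)\in(0,1)$ for (3).

**Definition 2.** *The* acceleration *is $\kappa=\log\rho/\log\rho_0$. For $k\ge1$, let $n_0(k)$ and $n(k)$ be the least integers $n$ with $\|(I-A)^n\|_A\le e^{-k}$ and $\|G^n\|_A\le e^{-k}$, respectively.*

Thus $n_0(k)$ iterations, or $n(k)$ sweeps, are needed to reduce $\mathcal J-\min\mathcal J$ by the factor $e^{-2k}$ from every point of $\mathbb R^S$ near $u^*$.

Every real symmetric matrix with $0<A<I$ comes from a regular problem. Indeed, take $T=A^{1/2}$, any $u^*$ without zero entries, and $g=Tu^*+\frac\tau2T^{-1}\operatorname{sign}u^*$. To construct examples it is therefore enough to construct $A$.

Put
$$p_L(d)=\sum_{j=0}^{L-1}(1-d)^j,\qquad \varphi_L(d)=\frac1{p_L(d)}-\frac d2=\frac1{\psi_L(d)},\qquad M=p_L(D)^{-1}.$$
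The $L$ steps on the $i$th subdomain change the current error $x$ by $-p_L(D)P_iAx$. Consequently $e'=Ge$ satisfies $M(e'-e)=-Ae-Q(e'-e)$, that is,

$$G=I-(M+Q)^{-1}A. \tag{6}$$

**Lemma 2.2.** *The functions $1/p_L$ and $\varphi_L$ are convex on $[0,1]$, and $1/(2L)\le\varphi_L\le1$. Furthermore $\kappa_1=4/3$, $\kappa_2=12/5$, and $L<\kappa_L<\sqrt{L^2+2}$ for all $L$.*

**Proof.** Write $q=1-d=e^{-2y}$. The second derivative of $1/p_L=(1-q)/(1-q^L)$ with respect to $q$ is
$$\frac{2Lq^{L-2}q^{(L+1)/2}}{(1-q^L)^3}\Big[(L-1)\sinh\big((L+1)y\big)-(L+1)\sinh\big((L-1)y\big)\Big].$$
It is nonnegative because $\sinh x/x$ increases. The bounds on $\varphi_L=(1+q^L)/(2p_L)$ follow from $1\le p_L\le L$.

For $L=1,2$ the function $\psi_L$ increases on $[0,1/2]$, which gives $\kappa_1$ and $\kappa_2$. Since $\psi_L'(0)=L/2$, we have $\kappa_L>L$.

Finally let $L\ge3$, and note that

$$\psi_L(d)=(1+\coth y)\tanh(Ly). \tag{7}$$

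From $\sinh x\le xe^{x^2/6}$ we get $\coth^2x\ge\frac23+x^{-2}$. Since $y^{-2}\ge\coth^2y-1$, it follows that $\coth^2(Ly)\ge\frac59+L^{-2}\coth^2y$. The Cauchy–Schwarz inequality now gives $(1+\coth y)^2\le(L^2+\frac95)\coth^2(Ly)$. □

## 3. Decompositions into two subdomains

For $\mathcal N=2$ the eigenvalue problem for $G$ can be made symmetric by the scaling used in Young's theory [22].

**Lemma 3.1.** *Let $\mathcal N=2$ and*
$$H(t)=D-(1-t)M+\sqrt t\,(A-D),\qquad 0<t\le1.$$
*Then $H(\rho)$ is singular, and $H(t)$ is positive definite for $\rho<t\le1$.*

**Proof.** By (5), $\hat G$ is a product of two positive definite matrices. Its eigenvalues are therefore positive, and $\rho$ is the largest of them. By (6),
$$(M+Q)(tI-G)=D-(1-t)M+tQ+Q^T.$$
Conjugation by $P_1+t^{-1/2}P_2$ turns this matrix into $H(t)$. Hence $H(t)$ is singular exactly when $t$ is an eigenvalue of $G$. The conclusion follows from $H(1)=A>0$ and continuity. □

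**Theorem 3.2** (two subdomains)**.** *Consider a regular problem with $\mathcal N=2$ and $\|D\|\le\beta<1$. Then*

$$\min\{L,\psi_L(\beta)\}\ \le\ \kappa\ \le\ \max_{0\le d\le\min\{\beta,1/2\}}\psi_L(d). \tag{8}$$

*For $\beta\le1/2$ both bounds are best possible. In particular, the supremum of $\kappa$ over all regular problems and splittings is $\kappa_L$.*

**Proof.** Put $\mu=1-\sigma$.

*Upper bound.* Let $v$ be a unit eigenvector of $A$ for $\sigma$, and let $\bar d=\langle Dv,v\rangle$. With the orthogonal matrix $U=P_1-P_2$ we have $D=(A+UAU)/2$. Hence $\sigma\le\bar d\le(1+\sigma)/2$. Define
$$d=\frac{\bar d-\sigma}{\mu},\qquad q=1-d,\qquad \psi=\psi_L(d),\qquad t=\mu^{\psi}.$$
Then $0\le d\le\min\{\beta,1/2\}$ and $1-\bar d=\mu q$.

By lemma 2.2 and Jensen's inequality, $\langle Mv,v\rangle\ge1/p_L(\bar d)$. Using $\bar d\,p_L(\bar d)=1-\mu^Lq^L$, we obtain

$$\frac{p_L(\bar d)}{\sqrt t}\langle H(t)v,v\rangle\le\mu^{\psi/2}-\Big[q^L\mu^{L-\psi/2}+\sum_{j=0}^{L-1}d\,q^j\mu^{j+1}\Big]. \tag{9}$$

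The bracket is a convex combination of powers of $\mu$. The corresponding mean of the exponents is
$$q^L\Big(L-\frac\psi2\Big)+\sum_{j=0}^{L-1}d\,q^j(j+1)=p_L(d)-q^L\frac\psi2=\frac\psi2 .$$
By the inequality of arithmetic and geometric means, the right-hand side of (9) is nonpositive. Lemma 3.1 gives $\rho\ge\mu^\psi$, which means $\kappa\le\psi_L(d)$.

*Lower bound.* Since $A\ge\sigma I$, we have $H(\rho)\ge\chi(D)$, where
$$\chi(x)=x-\frac{1-\rho}{p_L(x)}+\sqrt\rho\,(\sigma-x).$$
The function $\chi$ is concave, the spectrum of $D$ lies in $[\sigma,\beta]$, and $H(\rho)$ is singular. Hence $\chi(\sigma)\le0$ or $\chi(\beta)\le0$.

The first inequality is equivalent to $\rho\le\mu^L$, that is, to $\kappa\ge L$. It always holds for $L=1$, because $\chi$ is then increasing. We may thus assume that $L\ge2$, $\rho>\mu^L$ and $\chi(\beta)\le0$.

Write $\rho=e^{-2x}$ and $(1-\beta)^L=e^{-2y}$, so that $0<x<y$. The inequality $\chi(\beta)\le0$ becomes
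$$\mu\ge1-\beta+\beta\,\frac{\sinh(y-x)}{\sinh y}.$$
Let $b=2/\min\{L,\psi_L(\beta)\}=\max\{2/L,\beta\coth y\}$, and note that $b\le\coth y$. Consider
$$f(\xi)=1-\beta+\beta\,\frac{\sinh(y-\xi)}{\sinh y}-e^{-b\xi},\qquad 0\le\xi\le y.$$
We have $f(0)=0$, $f'(0)\ge0$ and $f(y)\ge0$. Since $b\le\coth(y-\xi)$, the function $e^{b\xi}f''(\xi)$ is nonincreasing. So $f$ is convex on an initial interval and concave on the remaining one, either of which may be a point. It follows that $f\ge0$ on both. Therefore $\mu\ge e^{-bx}=\rho^{b/2}$, that is, $\kappa\ge2/b$.

*Sharpness.* The matrix $A=\beta I$ gives $\kappa=L$. For $0<\sigma<d\le1/2$ take
$$A=\begin{pmatrix}d&\sigma-d\\ \sigma-d&d\end{pmatrix},$$
whose eigenvalues are $\sigma$ and $2d-\sigma<1$. By lemma 3.1,
$$\frac{1-\rho}{p_L(d)}-d(1-\sqrt\rho)=\sigma\sqrt\rho .$$
Let $\sigma\to0$. The upper bound shows that $\rho\to1$, and the equation gives $(1-\rho)\varphi_L(d)\sim\sigma$. Hence $\kappa\to\psi_L(d)$. □

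**Remarks**

(1) The theorem also describes the behaviour at finite accuracy. Write $\hat G=YX$ with the two positive contractions in (5). Then $\hat G^n=YX^{1/2}(X^{1/2}YX^{1/2})^{n-1}X^{1/2}$, so $\rho^n\le\|\hat G^n\|\le\rho^{n-1}$. Thus $n(k)$ differs from $k/|\log\rho|$ by at most 2.

(2) Splittings with well-conditioned diagonal blocks are recommended in [8, section 5]. The quantity that enters (8) is the norm of these blocks on the support. In the examples approaching either end of (8), the blocks have condition number one.

## 4. Decompositions into three or more subdomains

Let $\mathcal N\ge3$ and $c_j=\cot(\pi j/\mathcal N)$ for $1\le j<\mathcal N$. Define $\theta\in(0,\pi/2)$ and $\alpha$ by

$$\tan\theta=\max_{0\le\gamma_1,\dots,\gamma_{\mathcal N-1}\le1/\mathcal N}\ \frac12\,\psi_L\Big(\sum_j\gamma_j\Big)\sum_jc_j\gamma_j,\qquad \alpha=\frac{2\theta}\pi. \tag{10}$$

The function $d\psi_L(d)/2$ is increasing and less than 1 on $[0,1)$, and it tends to 1 as $L\to\infty$ when $d>0$. Hence $0<\alpha<1-2/\mathcal N$, and $\alpha\to1-2/\mathcal N$ as $L\to\infty$.

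**Example 1.** For $\mathcal N=3$ we have to maximize $(\gamma_1-\gamma_2)\psi_L(d)$, where $d=\gamma_1+\gamma_2$. For $d\le1/3$ this is at most $\psi_L(1/3)/3$, with equality at $(1/3,0)$. The function $\psi_L(d)/d$ is nonincreasing, since $(d\varphi_L)'=1/p_L-d+d(1/p_L)'\ge0$. For $d>1/3$ we therefore have the bound $(2/3-d)\,3d\,\psi_L(1/3)\le\psi_L(1/3)/3$. This proves the formula in the introduction. It gives $\alpha\approx0.073$ for $L=1$ and $\alpha\approx0.312$ for $L=8$.

In this section the constants $c,C,C_1,C_2$ depend only on $\mathcal N$ and $L$. We work with the matrix

$$B=(I-\hat G)^{-1}=A^{-1/2}(M+Q)A^{-1/2} \tag{11}$$

and its complex numerical range $W(B)$. The norm of $B$ controls $1/\sigma$, while its spectrum determines $\rho$. The problem is to find how far apart the two can be.

With $\zeta=e^{2\pi\mathrm i/\mathcal N}$, summation of a geometric series gives

$$\frac1{\mathcal N}\sum_{1\le b<a\le\mathcal N}\zeta^{bj-al}=\frac{\delta_{jl}}{\zeta^j-1}=-\frac{\delta_{jl}}2(1+\mathrm ic_j),\qquad 1\le j,l<\mathcal N. \tag{12}$$

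### 4.1. The numerical range

Numerical ranges were applied to products of projections in [7, 1]. Here we need the exact opening angle. We find it by the finite Fourier argument familiar from the isoperimetric inequality for polygons [18].

**Lemma 4.1.** *We have $\|B\|\ge1/(2L\sigma)$ and*
$$W(B)\subset\Omega:=\Big\{z:\ \operatorname{Re}z\ge\tfrac12,\ \ |\operatorname{Im}z|\le\tan\theta\,\operatorname{Re}z+C_1\sqrt{\operatorname{Re}z}\Big\}.$$

**Proof.** The points of $W(B)$ are $z=\langle(M+Q)v,v\rangle/\omega^2$, where $v\in\mathbb C^S$ is a unit vector and $\omega^2=\langle Av,v\rangle\le1$. Since $Q+Q^T=A-D$,

$$\operatorname{Re}z=\frac12+\frac{\langle\varphi_L(D)v,v\rangle}{\omega^2}\ge\frac12+\frac1{2L\omega^2}. \tag{13}$$

An eigenvector for $\sigma$ gives the first assertion.

Next put $w_a=A^{1/2}P_av$ and
$$\hat w_j=\mathcal N^{-1/2}\sum_a\zeta^{-aj}w_a,\qquad \gamma_j=\|\hat w_j\|^2,\qquad 0\le j<\mathcal N.$$
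The matrix $\sum_a\zeta^{-aj}P_a$ is unitary and $A\le I$, so $\gamma_j\le1/\mathcal N$. Moreover $\gamma_0=\omega^2/\mathcal N$ and $\sum_{j\ge0}\gamma_j=\langle Dv,v\rangle$.

Insert the Fourier expansion into $\langle Qv,v\rangle=\sum_{b<a}\langle w_b,w_a\rangle$. The terms containing $\hat w_0$ are $O(\omega)$, and (12) evaluates the others. Thus
$$|\operatorname{Im}\langle Qv,v\rangle|\le\frac12\Big|\sum_{j\ge1}c_j\gamma_j\Big|+C\omega\le\tan\theta\ \varphi_L\big(\langle Dv,v\rangle-\gamma_0\big)+C\omega .$$
The second step uses (10) and $c_{\mathcal N-j}=-c_j$. Since $\varphi_L$ is Lipschitz and convex, the last expression is at most $\tan\theta\,\langle\varphi_L(D)v,v\rangle+C\omega$, with a larger $C$. Divide by $\omega^2$ and use (13). □

The square root in the definition of $\Omega$ can be removed by a change of variable.

**Lemma 4.2.** *There is a function $h$, holomorphic for $\operatorname{Re}z>0$, such that on $\Omega$*
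$$|\arg h(z)|<\theta,\qquad |z|/C_2\le|h(z)|\le C_2|z|.$$

**Proof.** The function $\Delta(z)=\tan\theta\operatorname{Re}z-|\operatorname{Im}z|$ is superadditive, and it is positive exactly on the sector $|\arg z|<\theta$. On $\Omega$ we have $\Delta(z)\ge-C_1|z|^{1/2}$. Outside a compact subset of $\Omega$ we also have $|\arg z|\le3\theta/2$, and hence $\Delta(\sqrt z)\ge\sin(\theta/4)|z|^{1/2}$. Therefore
$$h(z)=z+\frac{C_1}{\sin(\theta/4)}\sqrt z+R$$
satisfies $\Delta(h)>0$ on $\Omega$ when the constant $R>0$ is large. The bounds on $|h|$ follow from $\operatorname{Re}h\ge\operatorname{Re}z\ge c|z|$ and $|z|\ge1/2$. □

### 4.2. Upper bounds

We use the theorem of Crouzeix and Palencia [4]: if $f$ is holomorphic near the numerical range of a square matrix $B$, then

$$\|f(B)\|\le(1+\sqrt2)\max_{W(B)}|f|. \tag{14}$$

In each of the next two lemmas we construct a function $E$ for which $E(B)$ is small and $z(1-E(z))$ has a good bound on $\Omega$. The first uses an annihilating Blaschke product, in the spirit of [15]. It is a finite-dimensional relative of the completeness theorems for sectorial operators in [9].

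**Lemma 4.3.** *If $\#S=s$, then $\|B\|\le Cs^\alpha r(B)$.*

**Proof.** The function $\eta=h^{1/\alpha}$ is holomorphic with positive real part near $W(B)$. Let $z_1,\dots,z_s$ be the eigenvalues of $B$, counted with algebraic multiplicity. Put $\eta_j=\eta(z_j)$ and $R=\max_j|\eta_j|$, so that $R^\alpha\le C_2r(B)$. Define
$$E(z)=\prod_{j=1}^s\frac{\eta(z)-\eta_j}{\eta(z)+\bar\eta_j}.$$
This function is divisible by the characteristic polynomial of $B$, so $E(B)=0$.

Each factor has modulus at most one on $\Omega$. Hence $|1-E|\le2$, and
$$|1-E|\le\sum_j\frac{2\operatorname{Re}\eta_j}{|\eta+\bar\eta_j|}\le\frac{4sR}{|\eta|}\qquad\text{where }|\eta|\ge2sR.$$
Since $|z|\le C_2|\eta(z)|^\alpha$ and $\alpha<1$, we get $|z(1-E(z))|\le2C_2(2sR)^\alpha$ on $\Omega$. Apply (14) to $B=B(I-E(B))$. □

**Lemma 4.4.** *If $k\ge1$ and $\|\hat G^n\|\le e^{-k}$, then $\|B\|\le Ck^{\alpha-1}(n+k)$.*

**Proof.** Replacing $(n,k)$ by $(5n,5k)$, we may assume $k\ge5$. Let $t=2(n+k)$. Since $B^{-1}=I-\hat G$ and $\hat G$ is a contraction,

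$$\|e^{-tB^{-1}}\|\le e^{-t}\sum_{j\ge0}\frac{t^j}{j!}\|\hat G^j\|\le e^{-k}+e^{-t}\sum_{j<n}\frac{t^j}{j!}2^{n-j}\le e^{-k}+2^ne^{-t/2}\le2e^{-k}. \tag{15}$$

Let $p=1/\alpha$. On the sector $|\arg\xi|<\theta$ consider
$$\chi(\xi)=\xi\Big(\frac{\xi}{1+\xi}\Big)^{p-1}.$$
The argument of $1+\xi$ lies between 0 and $\arg\xi$. Hence $|\arg\chi|\le p\theta=\pi/2$, and clearly $|\chi(\xi)|\le|\xi|^p$.

If $|\xi|\ge1$, then $|\arg(1+\xi)|\ge|\arg\xi|/2$. In that case $|\arg\chi|\le\pi/4+\theta/2$ and $|\chi|\ge2^{1-p}|\xi|$. With $b=2^{1-p}\cos(\pi/4+\theta/2)>0$ we conclude that, on the whole sector,
$$\operatorname{Re}\chi(\xi)\ge b\,(|\xi|-1)_+ .$$

Now put
$$\xi(z)=\frac{2C_2t}{k\,h(z)},\qquad E(z)=\exp\Big(-\frac k{2b}\,\chi(\xi(z))\Big).$$
On $\Omega$ we have $t/|z|\le k|\xi(z)|/2$, and therefore $|E(z)e^{t/z}|\le e^{k/2}$. By (14) and (15),
$$\|E(B)\|\le6e^{-k/2}\le\tfrac12 .$$
Furthermore
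$$|1-E|\le\min\Big\{2,\frac{k|\xi|^p}{2b}\Big\}\le Ck^\alpha|\xi|,\qquad |z\,\xi(z)|\le\frac{2C_2^2t}k .$$
A second application of (14) gives $\|B(I-E(B))\|\le Ck^{\alpha-1}t$. The left-hand side is at least $\|B\|/2$. □

### 4.3. Problems with maximal acceleration

We now build a discrete fractional integration operator into the slow modes of the sweep. Fractional integrals are the classical sectorial operators with a one-point spectrum [9, 14]. That an antisymmetric perturbation can enlarge a spectral gap is also known from the acceleration of diffusions [11]. In our setting the antisymmetric part is produced by the order of the subdomains, and its size is limited by (10).

**Lemma 4.5.** *For each integer $\nu\ge1$ there are real symmetric matrices $0<A_\delta<I$ with $\mathcal N$ blocks of size $\nu$, defined for small $\delta>0$, such that*
$$\sigma\le4\delta\nu^{-\alpha},\qquad \rho=1-\delta+o(\delta),\qquad \limsup_{\delta\to0}\|\hat G^{\lceil t/\delta\rceil}\|\le2^\nu e^{-t/2}\quad(t>0).$$

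**Proof.** Choose $\gamma_j\in(0,1/\mathcal N)$ close to a maximizer in (10), and put
$$d=\sum_j\gamma_j,\qquad \tan\theta'=\frac12\psi_L(d)\sum_jc_j\gamma_j,\qquad \alpha'=\frac{2\theta'}\pi .$$
We make the choice so that $\alpha'>0$ and $\nu^{\alpha'}\ge\nu^\alpha/2$.

*Step 1: the fractional integral.* Let $Z$ be the $\nu\times\nu$ lower shift, and put $V=(I-Z)^{-\alpha'}$ and $X=(V+V^T)/2$. The spectrum of $V$ is $\{1\}$.

The matrix $V$ is the limit, as $r\uparrow1$, of the Toeplitz matrices with symbols $(1-rz)^{-\alpha'}$, $|z|=1$. These symbols take values in the sector $|\arg w|\le\theta'$, so $W(V)$ lies in that closed sector. Equivalently,
$$\tan\theta'\,X\pm\tfrac{\mathrm i}2(V-V^T)\ge0.$$
A null vector of $X$ would thus be a null vector of $V$. Hence $X>0$, and

$$V=X^{1/2}(I+\tan\theta'\,K)X^{1/2},\qquad K\text{ real},\quad K^T=-K,\quad\|K\|\le1. \tag{16}$$

The sum of the entries of $V$ is the coefficient of $z^{\nu-1}$ in $(1-z)^{-\alpha'-2}$. Testing $X$ on a constant vector therefore gives

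$$\|X\|\ge\prod_{j=2}^\nu\Big(1+\frac{\alpha'}j\Big)\ge\Big(\frac{\nu+1}2\Big)^{\alpha'}\ge\frac{\nu^\alpha}4 . \tag{17}$$

All nonconstant Taylor coefficients of $(1-z)^{\alpha'}$ are negative, so its real part is at least $2^{-\alpha'}\ge1/2$ on $|z|=1/2$. Cauchy's estimate for the coefficients of $\exp(-t(1-z)^{\alpha'})$, together with $Z^\nu=0$, yields

$$\|e^{-tV^{-1}}\|\le2^\nu e^{-t/2}. \tag{18}$$

*Step 2: a singular problem.* Let $\Gamma$ be the Hermitian $\mathcal N\times\mathcal N$ matrix with entries $\Gamma_{ab}=\sum_j\gamma_j\zeta^{(a-b)j}$. It annihilates $f=\mathcal N^{-1/2}(1,\dots,1)^T$, and its other eigenvalues are $\mathcal N\gamma_j\in(0,1)$. With real and imaginary parts taken entrywise, define
$$A_0=\operatorname{Re}\Gamma\otimes I+\operatorname{Im}\Gamma\otimes K .$$
This matrix is real symmetric, and its diagonal blocks are $dI$.

Diagonalizing $K$ shows that $A_0$ is unitarily equivalent to a direct sum of convex combinations of $\Gamma$ and $\bar\Gamma$. Hence $0\le A_0<I$, and the kernel of $A_0$ is exactly $f\otimes\mathbb R^\nu$. Let $\Pi$ be the orthogonal projection onto this kernel. By the complex conjugate of (12), the compression of $M_0+Q_0$ to the kernel is

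$$\Big(\frac1{p_L(d)}-\frac d2\Big)I+\frac12\sum_jc_j\gamma_j\,K=\varphi_L(d)\,(I+\tan\theta'\,K). \tag{19}$$

*Step 3: perturbation.* Put
$$A_\delta=A_0+\delta\,\varphi_L(d)\,ff^T\otimes X^{-1}.$$
For small $\delta>0$ we have $0<A_\delta<I$ and $\sigma=\delta\varphi_L(d)/\|X\|$. By (17), $\sigma\le4\delta\nu^{-\alpha}$.

In the decomposition $\ker A_0\oplus(\ker A_0)^\perp$,
$$\sqrt\delta\,A_\delta^{-1/2}\to\varphi_L(d)^{-1/2}X^{1/2}\oplus0.$$
From (11), (16) and (19) it follows that $\delta B_\delta\to V\oplus0$. Let $\Pi_\delta$ be the Riesz projection of $\delta B_\delta$ for the circle $|z-1|=1/2$. Then $\Pi_\delta\to\Pi$. On the range of $\Pi_\delta$, the eigenvalues of $\hat G_\delta=I-B_\delta^{-1}$ are $1-\delta+o(\delta)$. For $n=\lceil t/\delta\rceil$,
$$\hat G_\delta^n\Pi_\delta=\frac1{2\pi\mathrm i}\oint_{|z-1|=1/2}\Big(1-\frac\delta z\Big)^n(z-\delta B_\delta)^{-1}\,dz\ \longrightarrow\ e^{-tV^{-1}}\oplus0 .$$

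The product in (5) is continuous at $\delta=0$. By the argument following (5), its limit $\hat G_0$ strictly reduces the norm of every vector outside $\ker A_0$. So $\|\hat G_\delta(I-\Pi_\delta)\|$ is bounded by a number less than 1 for small $\delta$. Since $\Pi_\delta$ commutes with $\hat G_\delta$, we get $\hat G_\delta^n(I-\Pi_\delta)\to0$, and the remaining eigenvalues stay away from the unit circle. Together with (18), this proves the lemma. □

**Theorem 4.6** (three or more subdomains)**.** *Let $\mathcal N\ge3$ and $L\ge1$, and define $\alpha$ by (10). There are $c,C>0$, depending only on $\mathcal N$ and $L$, such that the following holds for all integers $s\ge\mathcal N$ and all $k\ge1$.*

*(i) Every regular problem with $\#S\le s$ satisfies, for every splitting,*
$$1-\rho\le Cs^\alpha(1-\rho_0),\qquad n_0(k)\le C\min\{s,k\}^\alpha\,\big(n(k)+k\big).$$
*If $\rho\ge1/2$, then $\kappa\le2Cs^\alpha$.*

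*(ii) There is a regular problem with $\#S\le s$, and a splitting, for which $\rho\ge1/2$ and $\kappa\ge cs^\alpha$. There is also one for which*
$$n_0(k)\ge c\min\{s,k\}^\alpha\,\big(n(k)+k\big).$$

**Proof.** (i) By (11), $r(B)\le1/(1-\rho)$. Lemmas 4.1 and 4.3 give $1-\rho\le Cs^\alpha\sigma$. The bound on $\kappa$ follows because $|\log\rho_0|\ge\sigma$, and $|\log\rho|\le2(1-\rho)$ when $\rho\ge1/2$.

Let $n=n(k)$. From $\rho^n\le e^{-k}$ we get $1-\rho\ge k/(n+k)$, and hence $k/\sigma\le Cs^\alpha(n+k)$. Lemmas 4.1 and 4.4 give $k/\sigma\le Ck^\alpha(n+k)$. It remains to observe that $n_0(k)\le2k/\sigma$.

(ii) For the first assertion, use lemma 4.5 with $\nu=\lfloor s/\mathcal N\rfloor$. As $\delta\to0$, we have $\rho\to1$ and $\liminf\kappa\ge\nu^\alpha/4$.

For the second, take $\nu=\min\{\lfloor s/\mathcal N\rfloor,\lfloor k\rfloor\}$ and $t=4k$. Then $2^\nu e^{-t/2}<e^{-k}$. For small $\delta$ we therefore have
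$$n(k)+k\le\frac{5k}\delta,\qquad n_0(k)\ge\frac k{2\sigma}\ge\frac{k\nu^\alpha}{8\delta}.\qquad\square$$

**Remarks**

(1) The asymptotic gain in (ii) can be realized from the usual starting point $u^{(0)}=0$. Take $T=A_\delta^{1/2}$ and $g=Tu^\circ$, where $u^\circ$ has no zero entry and is not orthogonal to a chosen eigenvector $v$ for $\sigma$. For $\tau=0$, the Landweber error after sufficiently many steps has norm below $\frac12\min_\lambda|u^\circ_\lambda|$ and a nonzero component along $v$. By continuity, the same is true at that step for small $\tau>0$. From then on (2) is affine, and it converges with factor exactly $\rho_0$. The sweeps converge with factor at most $\rho$.

(2) The extremal problems are specially constructed and ill-conditioned, and we do not claim that they are typical. By (i), a large gain in the count $n(k)+k$ requires both a large support and a high accuracy.

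## 5. On the cost and the number of inner iterations

We adopt the cost model of [8, section 5], in which $T^*T$ is a full matrix and a finite set $\Lambda$ is split into two equal halves. A local step then costs one quarter of an iteration of (2), and a sweep is counted in [8] as $L/2$ iterations. If the two products with the off-diagonal blocks are included, a sweep costs $(L+1)/2$ iterations. The asymptotic ratios of the work of (3) to that of (2), under these two counts, are
$$w=\frac L{2\kappa},\qquad \tilde w=\frac{L+1}{2\kappa}.$$

**Corollary 5.1.** *Consider regular problems split into two equal halves.*

*(i) We always have $w>\frac12(1+2/L^2)^{-1/2}$ and $\tilde w>\frac12$. The infimum of $\tilde w$ over all problems and all $L$ is $\frac12$.*

*(ii) Fix $L$. Let $T$ be an $m\times N$ standard Gaussian matrix, rescaled to have norm less than one. As $N/m\to\infty$, we have $w\to\frac12$ in probability, uniformly over all splittings and all $g,\tau$ for which the problem is regular.*

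*(iii) If $L(\beta)$ minimizes the supremum of $\tilde w$ over the problems with $\|D\|\le\beta$, then*
$$L(\beta)\sim(6/\beta^2)^{1/3}\qquad\text{as }\beta\to0.$$

**Proof.** (i) Use theorem 3.2 and $L<\kappa_L<\sqrt{L^2+2}<L+1$.

(ii) Regularity implies $\#S\le m$. An $m\times m$ standard Gaussian matrix has norm greater than $2\sqrt m+t$ with probability at most $e^{-t^2/2}$ [6]. Take a union bound over the at most $(eN/m)^m$ choices of $m$ columns. With probability tending to one, all these submatrices have squared norm at most $16m\log(eN/m)$ before rescaling. Also with probability tending to one, the first row of the whole matrix has squared norm at least $N/2$. On these events
$$\|D\|\le\|A\|\le32\,\frac mN\log\frac{eN}m\to0,$$
and (8) gives $\kappa\to L$ uniformly.

(iii) By the sharpness of (8), for $\beta\le1/2$ we have to maximize $\min\{L,\psi_L(\beta)\}/(L+1)$. Put $1-\beta=e^{-2y}$. By (7), this quantity equals
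$$\frac L{L+1}\,\frac{\tanh(Ly)}{Ly}\,\big(1+O(\beta)\big),$$
uniformly in $L$. Its maximum tends to 1, so the maximizers satisfy $L\to\infty$ and $Ly\to0$. In that range it equals
$$1-(1+o(1))\Big(\frac1L+\frac{L^2\beta^2}{12}\Big),$$
because the last parenthesis is at least of order $\beta^{2/3}$ and absorbs the term $O(\beta)$. Minimizing that parenthesis gives the assertion. □

For $L=8$, the value used in [8], every regular problem has $w>0.492$, and $w<0.512$ whenever $\|D\|\le1/8$. For this $L$, the halving is therefore essentially the best possible outcome in the final phase. Wide Gaussian matrices achieve it because their norm on sparse vectors is small.

## 6. Variations: unequal and exact local solvers

The upper bounds in theorems 3.2 and 4.6 remain true when the $i$th subdomain receives $L_i$ steps, with $1\le L_i\le L$. Indeed, this change can only increase $M$, and the proofs use only lower bounds on $M$.

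At the other extreme, exact local solvers turn the sweep for a linear system into the block Gauss–Seidel method. Its natural competitor is the block Jacobi method with the damping $1/\mathcal N$ used in the parallel algorithm of [8]. That method has convergence factor $1-\lambda_{\min}(D^{-1}A)/\mathcal N$.

**Theorem 6.1** (exact local solvers)**.** *Let $s\ge\mathcal N\ge3$. For a real symmetric positive definite matrix $A$ with $\mathcal N$ blocks, put $\rho_{\rm GS}=r(I-(D+Q)^{-1}A)$. Then*
$$c\,s^{1-2/\mathcal N}\le\sup_A\frac{1-\rho_{\rm GS}}{\lambda_{\min}(D^{-1}A)}\le C\,s^{1-2/\mathcal N},$$
*where the supremum is over all such matrices of order at most $s$, and $c,C>0$ depend only on $\mathcal N$.*

**Proof.** Formula (6) holds with $M=D$, which corresponds to $p_\infty(d)=1/d$ and $\varphi_\infty(d)=d/2$. Formula (10), taken over $\gamma\neq0$, gives $\tan\theta=\cot(\pi/\mathcal N)$. Hence $\alpha=1-2/\mathcal N$.

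The quotient in the theorem is invariant under block diagonal congruence. For the upper bound we may thus assume $D=I/\mathcal N$, which implies $A\le\mathcal ND=I$. The proof of lemma 4.1 applies, with the identity $\varphi_\infty(D)=I/(2\mathcal N)$ in place of the bound $\varphi_L(D)\ge I/(2L)$. Lemmas 4.2 and 4.3 then give $1-\rho_{\rm GS}\le Cs^\alpha\sigma$, where $\sigma=\lambda_{\min}(D^{-1}A)/\mathcal N$.

For the lower bound, use the construction of lemma 4.5 with $\varphi_\infty$. The factors in (5) are now the orthogonal projections $I-A^{1/2}P_iD^{-1}A^{1/2}$. They are continuous at $\delta=0$ because $D_0=dI$, and their common fixed space at $\delta=0$ is $\ker A_0$. Step 3 is therefore unchanged and gives $1-\rho_{\rm GS}\sim\delta$. Since $D_\delta\ge dI$,
$$\lambda_{\min}(D_\delta^{-1}A_\delta)\le\frac\sigma d=\frac\delta{2\|X\|}\le2\delta\nu^{-\alpha}.$$
Take $\nu=\lfloor s/\mathcal N\rfloor$. □

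For two blocks the quotient in theorem 6.1 is less than 2, by Young's relation $\rho_{\rm GS}=(1-\lambda_{\min}(D^{-1}A))^2$ [22]. For three blocks, positive definiteness alone already allows it to grow like $s^{1/3}$.
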